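# Sharp Bounds for the Product Cut and Its Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Product Cut of Bresson, Laurent, Szlam and von Brecht is known to lie between $e^{-H}$ and $1$, where $H$ is the entropy of the cluster sizes. We show that it never exceeds $(1+\alpha+\dots+\alpha^{R-1})e^{-H}$, and that this constant is optimal for every page-rank parameter $\alpha$ and every number of clusters $R$. We also strengthen their exact relaxation theorem to a quantitative error bound. Both results hold on all weighted graphs, including directed and disconnected ones.

## 1 Introduction

Let $\mathcal G=(V,W)$ be a weighted graph on $n$ vertices, and let $\Omega_\alpha=\{\omega_{ij}\}$ be its personalized page-rank matrix [1]. Bresson, Laurent, Szlam and von Brecht [2] score a partition $\mathcal P=(A_1,\dots,A_R)$ by its *Product Cut*

$$\mathbf{Pcut}(\mathcal P)=e^{-H(\mathcal P)}\Big(\prod_{i\in V}\frac1{p_i}\Big)^{1/n},\qquad p_i=\frac{\sum_{j\in A_{r(i)}}\omega_{ij}}{\sum_{j\in V}\omega_{ij}},\qquad H(\mathcal P)=-\sum_{r=1}^R\theta_r\log\theta_r. \tag{1}$$

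Here $r(i)$ is the class of vertex $i$ and $\theta_r=|A_r|/n$. Their theory rests on two results. The estimate $e^{-H}\le\mathbf{Pcut}\le1$ separates the model from the Normalized Cut [8], and an exact relaxation turns it into a convex maximization problem. We sharpen both.

The upper bound $1$ takes no account of balance, so it cannot certify that a balanced partition beats an unbalanced one. We prove that

$$e^{-H(\mathcal P)}\le \mathbf{Pcut}(\mathcal P)\le S\,e^{-H(\mathcal P)},\qquad S:=1+\alpha+\dots+\alpha^{R-1}, \tag{2}$$

and that no smaller constant works, even for connected, undirected, unweighted graphs. Because $S<R$, the stability comparison that [2] makes on one family of graphs extends to all graphs, with an optimal threshold. For the relaxation, [2] shows that fractional points are suboptimal. We bound their loss from below, with the right order in $1-\alpha$, and give a rounding procedure that gains this amount in expectation. Theorems 1–4 below strengthen the statements about the Product Cut that carry the same numbers in [2].

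The proof of (2) uses the Bellman function method, as in Burkholder's work [3]. Its main ingredient is an explicit, rank-dependent potential. Up to sign, the relaxed energy has the form of the Leinster–Cobbold entropy [5], whose concavity is studied in [4, 6]. Miller [6, Appendix B] proves concavity for the one-dimensional Laplace kernel from the sign pattern of its inverse. Our Hessian identity (9) is an infinitesimal, non-symmetric form of that argument. We know of no earlier version of the upper bound in (2) or of the error bound in Theorem 4.

## 2 The Product Cut Model

Fix $0<\alpha<1$ and $2\le R\le n$, and put $\beta=\alpha/(1-\alpha)$. The matrix $W$ is non-negative and need not be symmetric. Let $D$ be the diagonal matrix of its column sums, where a vertex with a zero column first receives a loop. Then $T=WD^{-1}$ is column stochastic, and so is

$$\Omega_\alpha=M_\alpha^{-1}=(1-\alpha)\sum_{k\ge0}\alpha^kT^k,\qquad M_\alpha=\frac{\mathrm{Id}-\alpha T}{1-\alpha}=\mathrm{Id}+\beta(\mathrm{Id}-T).$$

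The classes of a partition are non-empty. We write $|f|$ for the sum of the entries of a non-negative vector and $\delta_j$ for a coordinate vector, and we use $0\log0=0$. The total page-rank $\tau_i=(\Omega_\alpha\mathbf 1_V)_i$ of vertex $i$ satisfies $\tau_i\ge1-\alpha$ and $\sum_i\tau_i=n$.

The number $p_i$ is the share of $\tau_i$ that originates in the class of $i$. The lower bound in (2), due to [2], follows from $p_i\le1$. In the other direction, $p_i\ge(1-\alpha)/\tau_i$, the AM–GM inequality and $\mathbf{Pcut}\le1$ together give

$$e^{H}\,\mathbf{Pcut}\le\min\{R,1/(1-\alpha)\}.$$

The optimal constant is smaller than both terms.

**Theorem 1** *Every partition $\mathcal P$ of a weighted graph into $R$ classes satisfies*

$$\mathbf{Pcut}(\mathcal P)\le\frac{1-\alpha^R}{1-\alpha}\,e^{-H(\mathcal P)}. \tag{3}$$

*Equality holds for a directed cycle whose length is a multiple of $R$, labelled cyclically. For every $\alpha$ and $R$, the constant remains optimal among connected, undirected, unweighted graphs.*

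We prove (3) in part A of the supplementary material and construct the extremal graphs in section 4. The undirected examples have very uneven degrees. For $R\ge3$ some irregularity is necessary, as the next result shows. Its proof is in part B.

**Proposition 1** *Suppose that $W$ is symmetric and all degrees are equal. Let $\chi=\frac1n\sum_{r(i)\ne r(j)}T_{ij}$ be the fraction of the edge weight that $\mathcal P$ cuts. Then*

$$e^{H(\mathcal P)}\,\mathbf{Pcut}(\mathcal P)\le\frac{R-1+R\beta\chi}{R-1+\beta\chi}\le\frac{R-1+\alpha}{(R-1)(1-\alpha)+\alpha}. \tag{4}$$

*The first bound is attained for every $\chi\in[0,1]$.*

### 2.1 Stability Properties on Arbitrary Graphs

Theorem 2 of [2] concerns a specific graph with two large clusters $A,B$ of equal size and a perturbation $C$ of fixed size. It shows that the Product Cut eventually prefers $(A,B\cup C)$ to $(A\cup B,C)$. With Theorem 1, such comparisons need no information about the edges.

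**Theorem 2** *For any two $R$-way partitions of any weighted graph,*

$$H(\mathcal P)-H(\mathcal P')>\log S\quad\Longrightarrow\quad\mathbf{Pcut}(\mathcal P)<\mathbf{Pcut}(\mathcal P'). \tag{5}$$

*The threshold $\log S$ cannot be lowered. If $R$ divides $n$, then every minimizer of the Product Cut has entropy at least $\log(R/S)>0$.*

**Proof.** By (2), the hypothesis gives $\mathbf{Pcut}(\mathcal P)\le Se^{-H(\mathcal P)}<e^{-H(\mathcal P')}\le\mathbf{Pcut}(\mathcal P')$. Taking $\mathcal P$ with equal classes proves the last claim.

For optimality, let $0\le c<\log S$. Choose a positive rational probability vector $\theta'\in\mathbb R^R$ with entropy strictly between $\log(R/S)$ and $\log R-c$. Take disjoint directed $R$-cycles. Let $\mathcal P$ label each cycle cyclically, and let $\mathcal P'$ group whole cycles in the proportions $\theta'$. Then $H(\mathcal P)-H(\mathcal P')>c$, but $\mathbf{Pcut}(\mathcal P')=e^{-H(\mathcal P')}<S/R=\mathbf{Pcut}(\mathcal P)$. $\square$

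In the example of [2], the entropy difference tends to $\log2$ as $|C|/n\to0$, while $\log S=\log(1+\alpha)$. The preference therefore persists for arbitrary edges, and $C$ may occupy a positive fraction of the vertices that depends only on $\alpha$.

## 3 The Relaxation and the Rounding Algorithm

Following [2], define

$$e(f)=\big\langle f,\log(\Omega_\alpha f/|f|)\big\rangle\quad(f\in\mathbb R^n_+),\qquad \mathcal E(F)=\sum_{r=1}^Re(f_r),$$

where $F=(f_1,\dots,f_R)$ and terms with $f_i=0$ vanish. The function $e$ is positively 1-homogeneous. It is continuous because $(1-\alpha)f_i\le(\Omega_\alpha f)_i\le|f|$. Identifying a partition with its indicator vectors, we have

$$\mathcal E(\mathcal P)-e(\mathbf 1_V)=-n\log\mathbf{Pcut}(\mathcal P). \tag{6}$$

The discrete problem and its relaxation are

$$\text{Maximize }\mathcal E\text{ over the partitions of }V\text{ into }R\text{ classes}, \tag{P}$$

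$$\text{Maximize }\mathcal E\text{ over }\Sigma=\Big\{F:\ f_r\in\mathbb R^n_+,\ \sum_rf_r=\mathbf 1_V\Big\}. \tag{P-rlx}$$

Theorem 1 extends to all of $\Sigma$. Let $I(F)=\frac1n\sum_{i,r}f_{i,r}\log(nf_{i,r}/|f_r|)$ be the mutual information between a uniform vertex and its label. Then

$$I(F)-\log S\le\frac{\mathcal E(F)-e(\mathbf 1_V)}n\le I(F).$$

Indeed, $nI(F)-\mathcal E(F)+e(\mathbf 1_V)$ is the sum over $i$ of the relative entropy of $(f_{i,r})_r$ with respect to $((\Omega_\alpha f_r)_i/\tau_i)_r$. This sum is non-negative and convex in $F$. At the extreme points of $\Sigma$ it is at most $n\log S$, since the proof of (3) allows empty classes.

Exactness of the relaxation depends on the curvature of $e$. Theorem 3 of [2] gives strict convexity on the probability simplex for connected undirected graphs. The following theorem gives a modulus that is independent of the graph and of its size.

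**Theorem 3** *Let $f$ have positive entries, let $h\in\mathbb R^n$, and put $\tilde h=h-\langle h,\mathbf 1_V\rangle f/|f|$. On every weighted graph,*

$$\nabla^2e(f)[h,h]\ge(1-\alpha)\sum_i\frac{\tilde h_i^2}{(\Omega_\alpha f)_i+\alpha f_i}. \tag{7}$$

*Hence $e$ is convex on $\mathbb R^n_+$. On the probability simplex it is strongly convex for the $\ell^1$ norm, with modulus $\sigma=(1-\alpha)/(1+\alpha)$. In particular,*

$$\mathbf{Pcut}(\mathcal P)\le\exp\Big(-2\sigma\sum_r\theta_r(1-\theta_r)^2\Big)<1. \tag{8}$$

**Proof.** Homogeneity gives $\nabla^2e(f)f=0$, so we may assume $h=\tilde h$. Then $|f|$ is constant in the direction $h$. Put $u=\Omega_\alpha f$ and $y=\Omega_\alpha h/u$, with products and quotients taken entrywise. Thus $f=M_\alpha u$ and $h=M_\alpha(uy)$. Since $T$ is column stochastic,

$$\langle M_\alpha g,\psi\rangle=\langle g,\psi\rangle+\beta\sum_{i,j}T_{ij}g_j(\psi_j-\psi_i)$$

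for all $g,\psi$. It follows that

$$\nabla^2e(f)[h,h]=2\langle h,y\rangle-\langle f,y^2\rangle=\sum_iQ_i,\qquad Q_i:=u_iy_i^2+\beta\sum_jT_{ij}u_j(y_i-y_j)^2. \tag{9}$$

We also have $h_i=f_iy_i+\beta\sum_jT_{ij}u_j(y_i-y_j)$. The Cauchy–Schwarz inequality gives

$$h_i^2\le\Big(\frac{f_i^2}{u_i}+\beta(Tu)_i\Big)Q_i\le\frac{u_i+\alpha f_i}{1-\alpha}\,Q_i,$$

where we used $u_i\ge(1-\alpha)f_i$ and $\beta(Tu)_i=u_i/(1-\alpha)-f_i$. This proves (7).

On the simplex the denominators in (7) sum to $1+\alpha$, so the right side is at least $\sigma\|\tilde h\|_1^2$. Both convexity claims pass to the boundary by continuity. Finally, $\mathbf 1_V/n=\sum_r\theta_r\mathbf 1_{A_r}/|A_r|$, and $\mathbf 1_{A_r}/|A_r|$ lies at $\ell^1$ distance $2(1-\theta_r)$ from $\mathbf 1_V/n$. Strong convexity and (6) give (8). $\square$

We measure how fractional a point $F\in\Sigma$ is by

$$\Delta(F)=\sum_{i\in V}\frac{1}{\alpha+\tau_i}\sum_{r=1}^Rf_{i,r}(1-f_{i,r}),$$

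which vanishes exactly when $F$ is binary. Randomized rounding [7], followed by a repair step, converts this quantity into a gain in energy.

---

**Algorithm 1** Rounding with repair

**Input:** $F\in\Sigma$.

Independently for each vertex $i$, assign $i$ to class $r$ with probability $f_{i,r}$.

**while** some class is empty **do**

&emsp;Among the vertices in classes of size at least two, choose $j$ with the smallest $\tau_j$.

&emsp;Move $j$ to an empty class.

**end while**

---

**Theorem 4 (Quantitative equivalence of (P) and (P-rlx))** *Let $\mathcal G$ be any weighted graph. Let $\mathcal E^*$ be the optimal value of (P), and put $c=(1-\alpha)(n-R+2)/(32n)$. For every $F\in\Sigma$, Algorithm 1 returns a partition with expected energy at least $\mathcal E(F)+c\,\Delta(F)$. In particular,*

$$\mathcal E^*-\mathcal E(F)\ge c\,\Delta(F). \tag{10}$$

*For each $0\le\mu<c$, the maximizers of $\mathcal E+\mu\Delta$ on $\Sigma$ are exactly the optimal partitions of (P).*

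Theorem 4 of [2] is the last assertion for $\mu=0$ and connected undirected graphs.

**Proof.** Write $\kappa_j=1/(\alpha+\tau_j)\le1$ and $\rho=(n-R+2)/n\le1$.

*One coordinate.* Let $g\in[0,1]^n$ have $g_j=0$ and mass $m=|g|$, and put $\psi(t)=e(g+t\delta_j)$. Suppose first that the other entries of $g$ are positive. Apply (7) with $h=\delta_j$ and keep only the $j$-th term, in which $\tilde h_j=m/(m+t)$. For $0<t\le1$ this gives

$$\psi''(t)\ge k:=(1-\alpha)\kappa_j\frac{m^2}{(m+1)^2}.$$

Therefore

$$(1-t)\psi(0)+t\psi(1)-\psi(t)\ge\tfrac k2\,t(1-t),\qquad 0\le t\le1. \tag{11}$$

By continuity, (11) holds without the positivity assumption.

*Repair.* Convexity and homogeneity give $\psi(1)\le\psi(t)+(1-t)e(\delta_j)$. Combine this with (11), divide by $1-t$ and let $t\to1$ to get

$$e(g)+e(\delta_j)-e(g+\delta_j)\ge k/2.$$

In a repair step $m\ge1$, so moving $j$ gains at least $(1-\alpha)\kappa_j/8$. While a class is empty there are at most $R-2$ singleton classes, because $n\ge R$. At least $\rho n$ vertices are then eligible, so the chosen one has $\tau_j\le1/\rho$ and $\kappa_j\ge\rho/2$. Each empty class thus yields a gain of at least $(1-\alpha)\rho/16=2c$.

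*Rounding.* Fix a class $r$. Write $f=f_r$, and let $\xi$ be the indicator of this class before repair. The entries of $\xi$ are independent Bernoulli variables with means $f_j$. Replace $f_j$ by $\xi_j$ one coordinate at a time and apply (11):

$$\mathbb E\,e(\xi)-e(f)\ge\frac{1-\alpha}2\sum_j\kappa_jf_j(1-f_j)\,\mathbb E\frac{m_j^2}{(m_j+1)^2},\qquad m_j=\sum_{i<j}\xi_i+\sum_{i>j}f_i.$$

The variable $m_j$ has mean $\bar m_j=|f|-f_j$ and variance at most $\bar m_j$. If $\bar m_j\ge1/2$, then Cauchy–Schwarz gives

$$\mathbb E\frac{m_j^2}{(m_j+1)^2}\ge\frac{\bar m_j^2}{\mathbb E(m_j+1)^2}\ge\frac{\bar m_j^2}{\bar m_j^2+3\bar m_j+1}\ge\frac1{11}.$$

The remaining indices form the set $J=\{j:\bar m_j<1/2\}$. For $j\in J$,

$$\mathbb P(\xi=0)\ge(1-f_j)(1-\bar m_j)\ge(1-f_j)/2.$$

Moreover $\sum_{j\in J}f_j\le1$. This is clear if $|J|\le1$, and two distinct indices $i,j\in J$ force $|f|\le\bar m_i+\bar m_j<1$. Hence $\sum_{j\in J}\kappa_jf_j(1-f_j)\le2\,\mathbb P(\xi=0)$. Since $c\le(1-\alpha)/22$, the two cases combine to give

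$$\mathbb E\,e(\xi)-e(f)+2c\,\mathbb P(\xi=0)\ge c\sum_j\kappa_jf_j(1-f_j).$$

Summing over $r$ proves the guarantee for Algorithm 1, and with it (10).

Finally, (10) gives $\mathcal E+\mu\Delta\le\mathcal E^*-(c-\mu)\Delta$, and optimal partitions attain $\mathcal E^*$. Every maximizer is therefore binary with energy $\mathcal E^*$. It has no empty class, since repair would raise its energy above $\mathcal E^*$. $\square$

## 4 Examples

We now complete the optimality claims of section 2 and test the constants of section 3.

**Cycles.** Label a directed cycle cyclically, its length being a multiple of $R$. A walk is in its initial class exactly at the times divisible by $R$. Thus $\tau_i=1$ and $p_i=(1-\alpha)/(1-\alpha^R)$, and (3) is an equality. For $R=2$ the same holds for the two sides of any regular bipartite graph.

**Undirected, unweighted graphs.** Let $L\ge3$ be a multiple of $R$ and let $N\ge2$. Take $L$ layers of $N^{L-1}$ vertices each, and join layer $k$ to layer $k+1$ by an $N^k$-regular bipartite graph. The last two layers are completely joined, so the graph is connected. Give layer $k$ the label $k\bmod R$.

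On functions that are constant on layers, $T$ acts as the transition matrix of a path with edge weights $N^k$. As $N\to\infty$, this matrix converges to that of the walk with steps $k\to k+1$ for $k<L$ and $L\to L-1$. On layer $k\le L-2$, therefore,

$$p_i\longrightarrow\frac{\sum_{0\le l<k,\ R\mid l}\alpha^l}{\sum_{0\le l<k}\alpha^l}.$$

This ratio tends to $1/S$ as $k\to\infty$, and $p_i\le1$ on the last two layers. Letting $N\to\infty$ and then $L\to\infty$ brings $e^H\mathbf{Pcut}$ arbitrarily close to $S$.

**Block graphs.** Take $R$ equal classes. Set $T_{ij}=(1-\chi)R/n$ within classes and $T_{ij}=\chi R/((R-1)n)$ across classes. Then $\mathbf 1_{A_r}-\mathbf 1_V/R$ is an eigenvector of $\mathrm{Id}-T$ with eigenvalue $\chi R/(R-1)$. Hence $p_i=(R-1+\beta\chi)/(R-1+R\beta\chi)$, which gives equality in the first bound of (4).

Table 1 lists the constants for the parameters used in the experiments of [2]. A constant must be smaller than $R$ to force any balance on minimizers.

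Table 1: Upper bounds on $e^H\mathbf{Pcut}$ for $\alpha=0.9$, rounded to two decimals.

| $R$ | 4 | 6 | 10 | 20 |
|---|---|---|---|---|
| $\min\{R,1/(1-\alpha)\}$ | 4 | 6 | 10 | 10 |
| Optimal, all graphs | 3.44 | 4.69 | 6.51 | 8.78 |
| Optimal, regular undirected graphs | 3.25 | 4.21 | 5.50 | 7.11 |

**The constants of section 3.** For the two sides of a regular bipartite graph, $-\log\mathbf{Pcut}=\log(1+\sigma)\le\sigma$, while (8) gives the lower bound $\sigma/2$. The modulus in Theorem 3 is thus optimal within a factor of two for every $\alpha$.

For Theorem 4, take $T_{ij}=1/n$, $R=2$ and $f_1=f_2=\mathbf 1_V/2$. Then $\Delta(F)\ge n/4$, and Jensen's inequality gives

$$\mathcal E^*-\mathcal E(F)=n\max_{\mathcal P}\sum_r\theta_r\log\Big(\alpha+\frac{1-\alpha}{\theta_r}\Big)\le n\log(2-\alpha)\le n(1-\alpha).$$

So the factor $1-\alpha$ in (10) has the right order. We have not optimized the number $32$, nor determined the largest Product Cut for prescribed unequal class sizes.

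## References

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, pages 475–486, 2006.

[2] X. Bresson, T. Laurent, A. Szlam, and J. H. von Brecht. The Product Cut. In *Advances in Neural Information Processing Systems 29*, 2016.

[3] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12(3):647–702, 1984.

[4] J. Gallego, A. Vani, M. Schwarzer, and S. Lacoste-Julien. GAIT: A geometric approach to information theory. In *AISTATS*, 2020.

[5] T. Leinster and C. A. Cobbold. Measuring diversity: the importance of species similarity. *Ecology*, 93(3):477–489, 2012.

[6] J. S. Miller. Similarity-sensitive entropy under representation change and inference. arXiv:2601.03064, 2026.

[7] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

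[8] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8):888–905, 2000.

## Supplementary Material

### A Proof of the Upper Bound in Theorem 1

Each vertex receives a vector of page-rank mass with one entry per class. It adds one unit of its own class and passes on the fraction $\alpha$ of the result. We bound $\log(1/(Sp_i))$ by the drop of a potential during this step, and then sum over the vertices.

#### A.1 A scalar inequality

Put

$$\gamma=\alpha^{R-1},\qquad\lambda=\frac{1-\gamma}{\log(1/\gamma)},\qquad p_*=\frac1S,\qquad q_*=\frac\gamma S.$$

Then $S-1=\alpha(1-\gamma)/(1-\alpha)$ and $1-p_*=\alpha(1-q_*)$. Applying the inequality $\log x\ge2(x-1)/(x+1)$, valid for $x\ge1$, at $x=1/\gamma$ and $x=S$ gives

$$\lambda\le\frac{1+\gamma}2<1,\qquad\log S\ge\frac{\alpha(1-\gamma)}{1-\alpha(1+\gamma)/2}\ge\frac{\alpha(1-\gamma)}{1-\alpha\lambda}. \tag{12}$$

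Write $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

**Lemma 1** *Let $0\le a\le p$ with $0<p<1$, and put $q=a/(a+1-p)$. Then*

$$\Psi(p,a):=(p-a)\log\frac p{p_*}+\lambda(a+1-p)\,\mathrm{kl}(q,q_*)-\alpha\lambda\,\mathrm{kl}(p,p_*)+(1-\alpha)(1-p)-\alpha(1-\gamma)p\ \ge\ 0.$$

**Proof.** Put $\ell=\log(p/p_*)$ and $s=\gamma e^{\ell(1-\lambda)/\lambda}$. As $a$ increases from $0$ to $p$, so does $q$. The derivative $\partial_a\Psi=\lambda\log(q/q_*)-\ell$ increases with $q$ and has the sign of $q-sp$.

*Case $s\ge1$.* The minimum over $a$ occurs at $a=p$. Using

$$\mathrm{kl}(p,q_*)=\mathrm{kl}(p,p_*)+p\log(1/\gamma)-(1-p)\log(1/\alpha),$$

we find

$$\Psi(p,p)=(1-\alpha)\lambda\,\mathrm{kl}(p,p_*)+(1-\alpha)(1-\gamma)p+\big(1-\alpha-\lambda\log\tfrac1\alpha\big)(1-p).$$

Every term is non-negative, because $\lambda\log(1/\alpha)=(1-\alpha^{R-1})/(R-1)\le1-\alpha$.

*Case $s<1$.* The conditions $p<1$ and $s<1$ together say that

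$$\ell<\ell_1:=\min\Big\{\log S,\ \frac{1-\gamma}{1-\lambda}\Big\}.$$

The minimum over $a$ occurs at $q=sp$. It equals $(1-p)\varphi(p)$, where

$$\varphi(p)=\big[(1-\alpha\lambda)\ell-\alpha(1-\gamma)\big]\frac p{1-p}+\lambda\log\frac{1-sp}{1-q_*}-\alpha\lambda\log\frac{1-p}{1-p_*}+1-\alpha.$$

At $p=p_*$ we have $\ell=0$ and $s=\gamma$, so $\varphi(p_*)=0$. Since $d(sp)/dp=s/\lambda$, differentiation gives

$$(1-p)^2\varphi'(p)=\Gamma(\ell):=(1-\alpha\lambda)\ell-\alpha(1-\gamma)+\frac{(1-p)(1-s)}{1-sp}. \tag{13}$$

The identity $1-p_*=\alpha(1-q_*)$ shows that $\Gamma(0)=0$.

We claim that $\Gamma$ is concave on $(-\infty,\ell_1)$. The last term of (13) equals $1/Z$, where

$$Z=1+o_1+o_2,\qquad o_1=\frac p{1-p},\qquad o_2=\frac s{1-s}.$$

Put $b_1=1$ and $b_2=(1-\lambda)/\lambda$. Differentiating in $\ell$ gives

$$Z'=\sum_{k=1}^2b_ko_k(1+o_k),\qquad Z''=\sum_{k=1}^2b_k^2o_k(1+o_k)(1+2o_k).$$

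By Cauchy–Schwarz,

$$2(Z')^2\le Z''\sum_{k=1}^2\frac{2o_k(1+o_k)}{1+2o_k}\le Z''\sum_{k=1}^2\Big(o_k+\frac12\Big)=ZZ''.$$

Thus $(1/Z)''=(2(Z')^2-ZZ'')/Z^3\le0$, which proves the claim.

Next, $(1-\alpha\lambda)\ell_1\ge\alpha(1-\gamma)$. For the first entry of the minimum defining $\ell_1$ this is (12), and for the second it follows from $1-\alpha\lambda\ge1-\lambda$. Hence $\lim_{\ell\uparrow\ell_1}\Gamma(\ell)\ge0$.

Since $\ell_1>0$ and $\Gamma(0)=0$, concavity forces $\Gamma\ge0$ on $[0,\ell_1)$ and $\Gamma\le0$ on $(-\infty,0]$. By (13), $\varphi$ is smallest at $p_*$, where it vanishes. $\square$

#### A.2 The potential

Index the coordinates of $\mathbb R^R$, and the classes, by $0,\dots,R-1$. Put $\pi_k=\alpha^k/S$, so that $\pi_0=p_*$ and $\pi_{R-1}=q_*$. For $x\in\mathbb R^R_+$ define

$$G(x)=\lambda\sum_kx_k\log\frac{x_k}{\pi_k|x|}+\sum_k(1-\alpha^{R-1-k})x_k,\qquad B(x)=G(x^\downarrow),$$

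where $x^\downarrow$ is the decreasing rearrangement of $x$ and $G(0)=0$. Both functions are continuous and positively 1-homogeneous.

**Lemma 2** *If $x\in\mathbb R^R_+$, $t>0$ and $y=x+t\delta_r$, then*

$$t\log\frac{|y|}{S\,y_r}\le B(x)-\alpha B(y). \tag{14}$$

**Proof.** The function $G$ is the sum of a symmetric function and the linear form $\sum_kg_kx_k$, where

$$g_k=\lambda k\log(1/\alpha)-\alpha^{R-1-k}.$$

This sequence is concave, and our choice of $\lambda$ makes $g_0=g_{R-1}=-\gamma$. Therefore $g_k\ge-\gamma$ for all $k$.

Let $z_1\ge\dots\ge z_{R-1}$ be the entries of $x$ other than $x_r$. The function

$$v\mapsto\gamma v+\sum_kg_k\,(v,z)^\downarrow_k,\qquad v\ge0,$$

is continuous and piecewise linear, with slopes among the numbers $\gamma+g_k\ge0$. It equals $\sum_{k\ge1}g_{k-1}z_k$ at $v=0$, and it equals $\sum_{k\ge1}g_kz_k$ for $v\ge z_1$. It therefore always lies between these two values, which means that

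$$G(z,v)\le B(v,z)\le G(v,z)\qquad\text{for all }v\ge0. \tag{15}$$

By homogeneity assume $|y|=1$, and put $p=y_r$ and $a=x_r$. By continuity we may assume $p<1$. The numbers

$$\nu_k=\frac{\pi_k}{1-p_*}=\frac{\pi_{k-1}}{1-q_*},\qquad 1\le k\le R-1,$$

form a probability vector, so $K:=\sum_kz_k\log\frac{z_k}{\nu_k|z|}\ge0$. With $q=a/(a+1-p)$ we have

$$G(z,a)=\lambda K+\lambda(a+1-p)\,\mathrm{kl}(q,q_*)+\sum_{k\ge1}(1-\alpha^{R-k})z_k,$$

$$G(p,z)=\lambda K+\lambda\,\mathrm{kl}(p,p_*)+(1-\gamma)p+\sum_{k\ge1}(1-\alpha^{R-1-k})z_k.$$

Now (15) and Lemma 1 give

$$\begin{aligned}B(x)-\alpha B(y)+t\log(Sp)&\ge G(z,a)-\alpha G(p,z)+(p-a)\log(p/p_*)\\&=(1-\alpha)\lambda K+\Psi(p,a)\ \ge\ 0.\qquad\square\end{aligned}$$

Mass from several neighbours merges at a vertex, so we need a subadditive potential. Define

$$U(x)=\inf\Big\{\sum_lB(x^l):\ x=\sum_lx^l\text{ is a finite sum with }x^l\in\mathbb R^R_+\Big\}.$$

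This is finite because $B(x)\ge-C|x|$ for some constant $C$. The function $U$ is positively 1-homogeneous and subadditive, with $U\le B$ and $U(0)=0$.

**Lemma 3** *Inequality (14) holds with $U$ in place of $B$.*

**Proof.** For $x=0$ this follows from Lemma 2 and $U\le B$. Otherwise write $x=\sum_lx^l$ with all $x^l\ne0$. Put $s_l=|x^l|/|x|$ and $y^l=x^l+s_lt\delta_r$. Then $\sum_ly^l=y$ and $|y^l|=s_l|y|$. Lemma 2 and Jensen's inequality give

$$\sum_lB(x^l)\ge\alpha\sum_lB(y^l)-t\sum_ls_l\log\frac{S\,y^l_r}{s_l|y|}\ge\alpha U(y)-t\log\frac{S\,y_r}{|y|}.$$

Take the infimum over decompositions of $x$. $\square$

#### A.3 Summation over the graph

Consider any assignment of the vertices to $R$ classes, some of which may be empty. Define $y(i)\in\mathbb R^R_+$ by $y(i)_r=(\Omega_\alpha\mathbf 1_{A_r})_i/(1-\alpha)$. Then

$$y(i)=x(i)+\delta_{r(i)},\qquad x(i):=\alpha\sum_jT_{ij}\,y(j),\qquad p_i=\frac{y(i)_{r(i)}}{|y(i)|}.$$

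Lemma 3 with $t=1$, followed by subadditivity and homogeneity, gives

$$\log\frac1{Sp_i}\le U(x(i))-\alpha U(y(i))\le\alpha\sum_jT_{ij}\,U(y(j))-\alpha U(y(i)).$$

The columns of $T$ sum to one, so the right side sums to zero over $i$. Hence $\frac1n\sum_i\log(1/p_i)\le\log S$, which is (3). $\square$

### B Proof of Proposition 1

Here $T$ is symmetric and $\tau_i=1$ for all $i$. By continuity we may assume that all entries of $T$ are positive. Fix a class $A$ and let $u=\Omega_\alpha\mathbf 1_A>0$, so that $p_i=u_i$ on $A$. Dividing the equation $M_\alpha u=\mathbf 1_A$ by $u$ gives

$$\frac{\mathbf 1_A(i)}{u_i}=1+\beta\sum_jT_{ij}\Big(1-\frac{u_j}{u_i}\Big).$$

Let $t\ge0$, and sum these identities with weight $1$ on $A$ and weight $t^2$ on $A^c$. A pair of vertices on the same side contributes a non-negative multiple of $2-u_i/u_j-u_j/u_i\le0$. A pair $i\in A$, $j\notin A$ contributes

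$$\beta T_{ij}\Big(1+t^2-\frac{u_j}{u_i}-t^2\frac{u_i}{u_j}\Big)\le\beta T_{ij}(1-t)^2.$$

Summing over the classes, we obtain

$$\frac1n\sum_i\frac1{p_i}\le1+(R-1)t^2+\beta\chi(1-t)^2.$$

Choose $t=\beta\chi/(R-1+\beta\chi)$ and apply the AM–GM inequality to get the first bound in (4). That bound increases with $\chi$, and its value at $\chi=1$ is the second bound. The block graphs of section 4 give equality. $\square$
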